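# Dimension-free minimax rates for learning from the labels of a training-free diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training-free diffusion model turns a data set into labeled pairs, each consisting of a Gaussian seed and the endpoint of its probability flow trajectory. A generator is then fitted to these pairs. We determine how many labels this step needs when the target is a Gaussian mixture with bounded means and a known, well-conditioned covariance. The minimax root mean squared error from $n$ labels is $n^{-1/2+o(1)}$, uniformly in the dimension and in the number of training points. No low-dimensional structure is assumed, and a solver error $\zeta$ in the labels adds only $\zeta^{1-o(1)}$. The proof rests on an energy inequality for integrals of posterior expectations along the flow. We also show that $J+1$ exact labels determine a generic training set of $J$ points, however strongly it is smoothed, while $J-1$ labels do not.

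## 1. Introduction

Sampling from a diffusion model requires solving a differential equation. This cost can be paid in advance by solving the probability flow ODE for a batch of seeds and regressing the outputs on the seeds [16]. Liu et al. [14] combined this idea with the closed-form score of the training set, so that the labels are produced without a score network.

Wang, Zhang, Yang, Bao, Cao and Zhang [22] analyzed this method for a training set inflated to a Gaussian mixture. They separated its error into a data error, a discretization error and a supervised learning error. They bounded the second and left the third to classical approximation theory. In their experiments, however, the third exceeds the second by one to two orders of magnitude. Classical theory is not reassuring here, since learning a general Lipschitz map on $\mathbb R^d$ takes exponentially many examples. We therefore ask how much of the supervised learning error is unavoidable, given the information in the labels.

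We answer this question under the two assumptions of [22]. First, $n$ labels suffice for an error $n^{-1/2+o(1)}$, with constants independent of the dimension $d$ and of the size $J$ of the training set. In particular, $n$ may be far smaller than $d$. This is impossible if the seeds are discarded. Second, the exponent $1/2$ is optimal. Third, the error drops to zero at $n=J+1$ for generic data and exact labels. These results concern the number of labels, and our estimator is not computationally efficient.

Section 2 describes the model. Section 3 proves the estimates and discusses their scope, and Section 4 concludes.

### 1.1. Related work on learning diffusion flow maps

The closest results concern one-step generators for Gaussian-smoothed targets. Ding et al. [3] treat mixing laws on the unit cube. Fitting $n$ trajectories contributes a term $n^{-2/(d+4)}\log^2 n$ to their squared Wasserstein bound, and they obtain intrinsic-dimension rates for data on a subspace. Yakovlev [23] bounds flow map estimation errors when the means lie on a smooth low-dimensional surface. Gao et al. [5] study network approximation for distillation. These works analyze neural networks. We allow arbitrary estimators and treat all mixing laws in a Euclidean ball, the class for which Gatmiry, Chen and Salim [6] obtain dimension-free sampling guarantees. For unlabeled samples, the optimal Hellinger rate is $\sqrt{d/n}$ even with a fixed number of components [4].

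The label map is the heat flow map of Kim and Milman [11]. Lipschitz bounds for it and its inverse appear in [18]. Its stability with respect to the target is studied in [1, 2], and our Lemma 3.4 is a Grönwall estimate of the same kind. The new estimates, Lemmas 3.5 and 3.6, go in the other direction: they recover the target from a triangular part of the map. The evolution equation for posterior expectations that we use appears in a related form in [12]. Proving injectivity of an integral transform by an energy identity is a standard strategy in tomography [20].

Our estimator uses several familiar ideas: randomized range finding [8], variance reduction by deflation [17], multilevel estimation [7, 9], and the subspace Poincaré inequality [24]. The comparison of mixtures through moment tensors is as in [4]. For exact identification, the nearest general result is Sontag's theorem that $2r+1$ generic experiments identify an analytic system with $r$ parameters [21]. Here $r=Jd$.

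## 2. Problem setting

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^d$ and also its density, and let $Y\sim\gamma$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_p$ for the $L^p(\gamma)$ norm.

### 2.1. Overview of the training-free diffusion model

The target is $J^{-1}\sum_j\mathcal N(z_0^j,\Sigma)$, where $z_0^1,\dots,z_0^J$ are the training points. Put $s=1-t$ and $S_s=s^2\Sigma+(1-s)\mathbf I_d$. The reverse ODE of [22] is

$$
\frac{dz_t}{dt}=\frac12(\mathbf I_d-2s\Sigma)S_s^{-1}z_t-\frac{2-s}{2}S_s^{-1}\sum_{j=1}^Jz_0^j\,w_j(z_t,t),\qquad z_1=y. \tag{2.1}
$$

The weights $w_j$ sum to one and are proportional to the densities of $\mathcal N(sz_0^j,S_s)$ at $z_t$.

We work in whitened coordinates. Let $\mu$ be the empirical law of the points $x_j=\Sigma^{-1/2}z_0^j$. With a dot denoting $\partial_s$, set

$$
\Lambda_s=s\Sigma^{1/2}S_s^{-1/2},\qquad \dot\Lambda_s=\tfrac{2-s}{2}\Sigma^{1/2}S_s^{-3/2},\qquad e_x(z)=e^{\langle x,z\rangle-|x|^2/2}.
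$$

The matrix $\Lambda_s$ increases from $0$ to $\mathbf I_d$. For a signed or vector-valued measure $\alpha$, define

$$
f_\alpha^s=\int e_{\Lambda_sx}\,d\alpha(x),\qquad f_\alpha=f_\alpha^1 .
$$

We write $x\mu$ for the vector measure $x\,d\mu(x)$, and similarly for other densities. By Eq. (2.1), the map $T_\mu^s(y)=S_s^{-1/2}z_{1-s}$ solves

$$
\dot T_\mu^s=\dot\Lambda_s\,m_\mu^s(T_\mu^s),\qquad T_\mu^0(y)=y,\qquad m_\mu^s=f^s_{x\mu}/f^s_\mu . \tag{2.2}
$$

This equation makes sense for every compactly supported probability measure $\mu$, and $T_\mu^s(Y)$ has law $f_\mu^s\gamma$. We put $T_\mu=T_\mu^1$ and $g_\mu(y)=T_\mu(y)-y$.

### 2.2. Supervised learning from labels

The exact label of a seed $y$ is $\Sigma^{1/2}T_\mu(y)$. A numerical solver returns $\Sigma^{1/2}\widetilde T(y)$ instead. The learner knows $\Sigma$ and observes

$$
\mathcal D_{\rm label}=\{(Y_i,\widetilde T(Y_i)):1\le i\le n\},
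$$

with independent seeds $Y_i\sim\gamma$. It sees neither the training points nor the intermediate states of the ODE. It returns a map $\widehat T$, whose error is $\|\widehat T-T_\mu\|_2$. This error is summed over all $d$ coordinates.

## 3. Error estimates for the supervised learning step

We address three questions:

- *Must the number of labels grow with $d$ or with $J$?*
- *What is the best possible rate, and how does the solver error affect it?*
- *When do the labels determine the training set exactly?*

**Assumption 3.1.** The spectrum of $\Sigma$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$. The measure $\mu$ belongs to the set $\mathcal P$ of probability measures on the ball $B=\{|x|\le R\}$.

Training points of norm at most $M$, as in [22], satisfy this with $R=M/\sqrt{\lambda_-}$.

**Assumption 3.2.** The map $\widetilde T$ is measurable and $\|\widetilde T-T_\mu\|_2\le\zeta$. The learner knows $R$ and $\zeta$.

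Constants $c,C>0$ and $a\ge1$ may change from line to line. They depend only on $R$, $\lambda_\pm$ and the auxiliary parameters $p,\kappa,L,\theta$ below. They never depend on $d$, $J$ or $\mu$. By Eq. (2.2), there is a constant $R_1=R_1(R,\lambda_\pm)$ with $|T_\mu^s(y)-y|\le R_1$. For a function $F$, let

$$
F^*(y)=\sup_{|u|\le R_1}|F(y+u)|.
$$

### 3.1. Stability of the label map

For a finite measure $\alpha$ on $B$ with values in a Euclidean space, and for $b>0$, define

$$
[\alpha]_b^2=\Big\|\int e_{bx}\,d\alpha\Big\|_2^2=\iint e^{b^2\langle x,x'\rangle}\langle d\alpha(x),d\alpha(x')\rangle=\sum_{k\ge0}\frac{b^{2k}}{k!}\Big|\int x^{\otimes k}\otimes d\alpha\Big|^2 .
$$

These are Hilbertian norms that increase with $b$. We abbreviate $[\alpha]=[\alpha]_{1/2}$ and write $A_\#\alpha$ for the push-forward by a matrix $A$.

**Lemma 3.3.** *The following statements hold.*

1. *For matrices $A,\bar A$ of operator norm at most one, $[A_\#\alpha]_b\le[\alpha]_b$ and $[A_\#\alpha-\bar A_\#\alpha]_b\le\|A-\bar A\|_{\rm op}[\alpha]_{2b}$. For $b\ge1$, $[x^{\otimes k}\otimes\alpha]_b\le\sqrt{k!}\,[\alpha]_{2b}$.*
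2. *If the total variation of $\alpha$ is bounded by a constant, then $[\alpha]_a\le C[\alpha]^{1-\kappa}$ for each fixed $a$ and $\kappa\in(0,1)$.*
3. *If $\alpha$ is scalar and $Q\preceq P$ are orthogonal projections, then*
$$[P_\#\alpha]^2-[Q_\#\alpha]^2=[P_\#\alpha-Q_\#\alpha]^2\le[(P-Q)x\,P_\#\alpha]^2 .$$
4. *For $2\le p<\infty$, $\|f_\alpha^*\|_p\le C[\alpha]_a$ and $\|(1/f_\mu^s)^*\|_p\le C$.*

*Proof.* Part 1 follows from the series and the inequalities
$$\|A^{\otimes k}-\bar A^{\otimes k}\|_{\rm op}\le k\|A-\bar A\|_{\rm op},\qquad \frac1{(j-k)!}\le \frac{k!\,2^j}{j!}.$$

For part 2, choose $b$ with $a=2^{-(1-\kappa)}b^\kappa$. Hölder's inequality for the series gives $[\alpha]_a\le[\alpha]^{1-\kappa}[\alpha]_b^\kappa$. Moreover, $[\alpha]_b$ is at most $e^{b^2R^2/2}$ times the total variation.

For part 3, let $F=\int e_{Px/2}\,d\alpha$. Then $\mathbb E[F\mid QY]=\int e_{Qx/2}\,d\alpha$, which gives the equality. The Gaussian Poincaré inequality, conditionally on $QY$, bounds the common value by $\|(P-Q)\nabla F\|_2^2=\frac14[(P-Q)x\,P_\#\alpha]^2$.

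For part 4, Nelson's hypercontractive inequality [10, Chapter 5] reads
$$
\|f_\alpha\|_p\le[\alpha]_{\sqrt{p-1}}. \tag{3.1}
$$
It holds for vector-valued functions because the Ornstein–Uhlenbeck semigroup is positive. Since $\nabla^kf_\alpha=f_{x^{\otimes k}\otimes\alpha}$, Taylor's series and part 1 give
$$
\|f_\alpha^*\|_p\le\sum_k\frac{R_1^k}{k!}\|\nabla^kf_\alpha\|_p\le[\alpha]_{2\sqrt{p-1}}\sum_k\frac{R_1^k}{\sqrt{k!}}.
$$
Finally, Jensen's inequality gives $(1/f_\mu^s)^*(y)\le C\exp(-\langle\Lambda_s\int x\,d\mu,y\rangle)$, whose $L^p$ norm is bounded. ∎

The central objects of the analysis are

$$
v_\mu^s(\alpha)=\frac{f_\alpha^s}{f_\mu^s}\circ T_\mu^s,\qquad \mathcal I_\mu\alpha=\int_0^1\dot\Lambda_s\,v_\mu^s(\alpha)\,ds ,
$$

where $\alpha$ is $\mathbb R^d$-valued in the second formula. Both are linear in $\alpha$, and $g_\mu=\mathcal I_\mu(x\mu)$.

Let $\bar\Sigma$ be a second covariance matrix that commutes with $\Sigma$ and has spectrum in $[\lambda_-,\lambda_+]$. A bar marks the objects built from $\bar\Sigma$.

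**Lemma 3.4.** *Let $\mu,\nu\in\mathcal P$ and $2\le p<\infty$. For suitable $a,C$, with $\mathcal E=[\mu-\nu]_a+\|\Sigma-\bar\Sigma\|_{\rm op}$, we have for all $s$*
$$
\|v_\mu^s(\alpha)\|_p\le C[\alpha]_a,\qquad \|T_\mu^s-\bar T_\nu^s\|_p\le C\mathcal E,\qquad \|v_\mu^s(\alpha)-\bar v_\nu^s(\alpha)\|_p\le C[\alpha]_a\mathcal E .
$$

*Proof.* Simultaneous diagonalization shows that $\Lambda_s$ and $\dot\Lambda_s$ differ from their barred versions by at most $C\|\Sigma-\bar\Sigma\|_{\rm op}$. Put $H=f_\alpha^s/f_\mu^s$ and $\bar H=\bar f_\alpha^s/\bar f_\nu^s$. Then
$$
H-\bar H=\frac{f_\alpha^s-\bar f_\alpha^s}{f_\mu^s}+\frac{\bar f_\alpha^s(\bar f_\nu^s-f_\mu^s)}{f_\mu^s\bar f_\nu^s}.
$$
Since $f^s_\alpha=f_{(\Lambda_s)_\#\alpha}$, parts 1 and 4 of Lemma 3.3 and Hölder's inequality give
$$
\|H^*\|_p+\|(\nabla H)^*\|_p\le C[\alpha]_a,\qquad \|(H-\bar H)^*\|_p\le C[\alpha]_a\mathcal E. \tag{3.2}
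$$
This proves the first claim.

Applying Eq. (3.2) to $x(\mu-\nu)$ and to $x\nu$ gives $\|(m_\mu^s-\bar m_\nu^s)^*\|_p\le C\mathcal E$. The Jacobian of $m_\mu^s$ is the covariance of a law on $B$ multiplied by $\Lambda_s$, so $m_\mu^s$ is $R^2$-Lipschitz. Grönwall's inequality for Eq. (2.2) proves the second claim.

The third follows from Hölder's inequality and the pointwise bound $(\nabla H)^*|T_\mu^s-\bar T_\nu^s|+(H-\bar H)^*$. ∎

### 3.2. Recovering the mixture from the label map

A label records only a time integral along its trajectory, so information could be lost through cancellation. The next lemma rules this out.

**Lemma 3.5.** *Under Assumption 3.1, every $\mathbb R^d$-valued measure $\alpha$ on $B$ satisfies*
$$[\alpha]^2\le C[\alpha]_a\|\mathcal I_\mu\alpha\|_2 .$$
*In particular, if its total variation is bounded by a constant, both $[\alpha]^2$ and $[\alpha]^{1+\kappa}$ are at most $C\|\mathcal I_\mu\alpha\|_2$.*

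*Proof.* Work in an eigenbasis of $\Sigma$ and consider one coordinate, with eigenvalue $\sigma$. Until the last step, $\alpha$ denotes this scalar component and $v=v_\mu^s(\alpha)$. For fixed $d$, all functions below and their derivatives grow at most exponentially in space, which justifies the integrations by parts.

*Step 1: the evolution of $v$.* For $s>0$ let $A_s=\dot\Lambda_s\Lambda_s^{-1}=\frac{2-s}{2s}S_s^{-1}$. Differentiating $e_{\Lambda_sx}$ gives
$$\gamma\,\partial_sf_\alpha^s=-\operatorname{div}(\gamma A_s\nabla f_\alpha^s).$$
The same equation holds for $f_\mu^s$, and the velocity in Eq. (2.2) is $A_s\nabla\log f_\mu^s$. Hence $H=f_\alpha^s/f_\mu^s$ and $p_s=f_\mu^s\gamma$ satisfy
$$
p_s\big(\partial_sH+\langle A_s\nabla\log f_\mu^s,\nabla H\rangle\big)=-\operatorname{div}(p_sA_s\nabla H).
$$
Multiply by $\phi\circ(T_\mu^s)^{-1}$ for a test function $\phi$, and integrate. With $K=S_s^{1/2}\nabla T_\mu^s$, we obtain
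$$
\mathbb E[\dot v\,\phi]=\frac{2-s}{2s}\,\mathbb E\big\langle(K^\top K)^{-1}\nabla v,\nabla\phi\big\rangle. \tag{3.3}
$$

*Step 2: a monotone matrix.* The variational equation is
$$
\dot K=\Big(\frac12\dot S_sS_s^{-1}+\frac{2-s}{2s}S_s^{-1/2}(\nabla^2\log f_\mu^s)S_s^{-1/2}\Big)K .
$$
The second matrix in parentheses is positive semidefinite, since $f_\mu^s$ is log-convex. Let $\pi_\lambda(s)=s^2\lambda+1-s$ and $\pi_-=\pi_{\lambda_-}$. The ratio $\dot\pi_\lambda/\pi_\lambda$ increases with $\lambda$, because its $\lambda$-derivative is $s(2-s)/\pi_\lambda^2$. Therefore
$$\partial_s(K^\top K)\succeq(\dot\pi_-/\pi_-)K^\top K.$$
It follows that $G=\pi_-(K^\top K)^{-1}$ is positive definite and nonincreasing in $s$.

*Step 3: the energy inequality.* Use the time variable $\ell=s\sqrt{\sigma/\pi_\sigma}\in[0,1]$, which is the eigenvalue of $\Lambda_s$ in our coordinate. Let a prime denote $\partial_\ell$. Since $\dot\ell=(2-s)\ell/(2s\pi_\sigma)$, Eq. (3.3) becomes
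$$
\omega\,\mathbb E[v'\phi]=\mathbb E\langle G\nabla v,\nabla\phi\rangle,\qquad \omega=\frac{\ell\pi_-}{\pi_\sigma}=\ell-\Big(1-\frac{\lambda_-}{\sigma}\Big)\ell^3. \tag{3.4}
$$
Let $W(\ell)=\int_0^\ell v$, so that $W(1)$ is our coordinate of the transform $\mathcal I_\mu$. Define
$$
\mathcal Q(\ell)=\omega\,\mathbb E[vW]-\tfrac12\omega'\,\mathbb EW^2-\tfrac12\mathbb E\langle G\nabla W,\nabla W\rangle .
$$
Differentiating and using Eq. (3.4) with $\phi=W$ gives
$$
\mathcal Q'=\omega\,\mathbb Ev^2-\tfrac12\omega''\,\mathbb EW^2-\tfrac12\mathbb E\langle G'\nabla W,\nabla W\rangle\ge\omega\,\mathbb Ev^2,
$$
because $\omega''\le0$ and $G'\preceq0$. We also have $\mathcal Q(0)=0$, $0<\omega(1)\le1$ and $\omega'(1)\ge-2$. Thus
$$
\int_0^1\omega\,\mathbb Ev^2\,d\ell\le\|W(1)\|_2\big(\|v(1)\|_2+\|W(1)\|_2\big). \tag{3.5}
$$

*Step 4: the left-hand side.* Let $\alpha_s=(\Lambda_s)_\#\alpha$ and $\phi=\int e_{x/3}\,d\alpha_s$. By Eq. (3.1), $\|\phi\|_4\le[\alpha_s]_{1/\sqrt3}$. Since $\mathbb Ev^2=\int(f_\alpha^s)^2/f_\mu^s\,d\gamma$, the Cauchy–Schwarz inequality gives
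$$
[\alpha_s]_{1/\sqrt3}^4=\Big(\int f_\alpha^s\phi\,d\gamma\Big)^2\le\mathbb Ev^2\,\|\phi\|_4^2\,\|f_\mu^s\|_2 .
$$
Hence $\mathbb Ev^2\ge e^{-R^2/2}[\alpha_s]^2_{1/\sqrt3}$.

There is $s_0<1$, depending only on $\lambda_-$, such that $\Lambda_s\succeq\frac{\sqrt3}{2}\mathbf I_d$ for $s\ge s_0$. For those $s$, Lemma 3.3(1) gives $[\alpha_s]_{1/\sqrt3}\ge[\alpha]$. Also $\omega\ge\ell\lambda_-/\lambda_+$ and $\dot\ell\ge c$. The left-hand side of Eq. (3.5) is therefore at least $c[\alpha]^2$.

Sum over the coordinates and apply the Cauchy–Schwarz inequality and the first bound of Lemma 3.4. This proves the main inequality. Lemma 3.3(2) gives the last assertion. ∎

We next construct test fields that use many parameters only in output directions where the residual will have small variance. Let
$$V_0\subset V_1\subset\dots\subset V_{L+1}=\mathbb R^d$$
be $\bar\Sigma$-invariant subspaces, with orthogonal projections $P_l$, and put $\Pi_l=P_l-P_{l-1}$. Let $\nu_0\in\mathcal P$ be supported on $V_0$. For $x\in B$, define
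$$
\Psi_x^0=(\nabla e_{P_0x})\circ\bar T_{\nu_0},\qquad \Psi_x^l=\int_0^1\big(\dot{\bar\Lambda}_s\Pi_lx\big)\,\bar v^s_{\nu_0}(\delta_{P_lx})\,ds\quad(1\le l\le L+1), \tag{3.6}
$$
and $\Psi_x=\sum_l\Psi_x^l$. The field $\Psi_x^l$ depends on $x$ only through $P_lx$. For $l\ge1$, its values lie in the range of $\Pi_l$.

**Lemma 3.6.** *Let $\mu,\nu\in\mathcal P$, and suppose that $[\mu-\nu_0]$, $[\nu-\nu_0]$ and $\|\Sigma-\bar\Sigma\|_{\rm op}$ are at most $\varepsilon\le1$. Put $\Delta=\mu-\nu$, $D=[\Delta]$ and $\Psi_\Delta=\int\Psi_x\,d\Delta(x)$. For every $\kappa\in(0,1)$,*
$$
\|\Psi_\Delta\|_2\le CD^{1-\kappa},\qquad \mathbb E\langle\Psi_\Delta,g_\mu-g_\nu\rangle\ge cD^{2+2\kappa}-C(\varepsilon D^2)^{1-\kappa}.
$$

*Proof.* Let $\Delta_l=(P_l)_\#\Delta$, $\alpha_l=\Pi_lx\,\Delta_l$ and $\phi=f_{\Delta_0}$. Then $\Psi_\Delta^0=\nabla\phi\circ\bar T_{\nu_0}$, and $\Psi_\Delta^l=\bar{\mathcal I}_{\nu_0}\alpha_l$ for $l\ge1$. By Lemmas 3.3 and 3.4, each has norm at most $CD^{1-\kappa}$.

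For $l=0$, the transport property gives
$$
\mathbb E[\phi(T_\mu)-\phi(T_\nu)]=\int f_{\Delta_0}f_\Delta\,d\gamma=[\Delta_0]_1^2\ge[\Delta_0]^2 .
$$
By Taylor's formula, $\phi(T_\mu)-\phi(T_\nu)$ differs from $\langle\Psi_\Delta^0,g_\mu-g_\nu\rangle$ by at most
$$
(\nabla^2\phi)^*\,|T_\mu-T_\nu|\,\big(|T_\mu-\bar T_{\nu_0}|+|T_\nu-\bar T_{\nu_0}|\big).
$$
Lemmas 3.3 and 3.4 bound the expectation of this product, and we obtain
$$
\mathbb E\langle\Psi_\Delta^0,g_\mu-g_\nu\rangle\ge[\Delta_0]^2-C(\varepsilon D^2)^{1-\kappa}. \tag{3.7}
$$

For $l\ge1$, start from
$$
g_\mu-g_\nu=\int_0^1\dot\Lambda_s\big\{v_\mu^s(x\Delta)+(v_\mu^s-v_\nu^s)(x\nu)\big\}\,ds .
$$
The expression in braces has $L^2$ norm at most $CD^{1-\kappa}$. We may thus replace $\dot\Lambda_s$ by $\dot{\bar\Lambda}_s$ at a cost $C\varepsilon D^{1-\kappa}$. Now apply $\Pi_l$, which commutes with $\dot{\bar\Lambda}_s$.

Since $\nu_0$ is supported on $V_0$, we have $\Pi_lx\,\nu=\Pi_lx\,(\nu-\nu_0)$. By Lemma 3.4, the second term therefore has norm at most $C(\varepsilon D)^{1-\kappa}$. In the first term we may replace $v_\mu^s$ by $\bar v_{\nu_0}^s$ at the same cost. Hence
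$$
\big\|\Pi_l(g_\mu-g_\nu)-\bar{\mathcal I}_{\nu_0}(\Pi_lx\,\Delta)\big\|_2\le C(\varepsilon D)^{1-\kappa}. \tag{3.8}
$$

The displacement $\bar T_{\nu_0}^s(y)-y$ lies in $V_0$ and depends only on $P_0y$. Consequently
$$
\bar v_{\nu_0}^s(\delta_x)=\bar v_{\nu_0}^s(\delta_{P_lx})\;e_{\bar\Lambda_s(x-P_lx)} .
$$
The first factor is a function of $P_lY$. The second is independent of $P_lY$ and has mean one. It follows that
$$\mathbb E[\bar{\mathcal I}_{\nu_0}(\Pi_lx\,\Delta)\mid P_lY]=\Psi_\Delta^l.$$
Combining this with Eq. (3.8) and Lemma 3.5 gives
$$
\mathbb E\langle\Psi_\Delta^l,g_\mu-g_\nu\rangle\ge\|\Psi_\Delta^l\|_2^2-C(\varepsilon D^2)^{1-\kappa}\ge c[\alpha_l]^{2+2\kappa}-C(\varepsilon D^2)^{1-\kappa}. \tag{3.9}
$$

Finally, Lemma 3.3(3) gives $D^2\le[\Delta_0]^2+\sum_{l\ge1}[\alpha_l]^2$. One of these terms is at least $D^2/(L+2)$. Summing Eqs. (3.7) and (3.9) completes the proof. ∎

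### 3.3. The expected error bound

We need two standard sampling estimates.

**Lemma 3.7.** *Let $N\ge2$. Each conclusion below holds with probability at least $1-4N^{-2}$.*

1. *Let $\rho$ be a random vector with $|\rho|\le b$, and draw $r\le N$ independent copies. Every unit vector $u$ orthogonal to all the copies satisfies $\mathbb E\langle u,\rho\rangle^2\le320\,b^2\log N/r$.*
2. *Let $V$ be a subspace of dimension at most $k$, where $k\ge1$ and $k\log N\le cN$. Let $(\xi_x)_{x\in B\cap V}$ satisfy $\mathbb E\xi_x^2\le w^2$, and suppose $x\mapsto\mathbb E\xi_x$ is $b$-Lipschitz. From $N$ independent copies, all these means can be estimated within $Cw\sqrt{k\log N/N}+b/N$.*

*Proof.* Oliveira [19, Lemma 1] proves that i.i.d. vectors with $|Z_i|\le M_0$ and $\|\mathbb EZ_1Z_1^\top\|_{\rm op}\le1$ satisfy
$$
\mathbb P\Big(\Big\|\frac1r\sum_{i\le r}Z_iZ_i^\top-\mathbb EZ_1Z_1^\top\Big\|_{\rm op}\ge t\Big)\le4r^2\exp\Big(-\frac{rt^2}{M_0^2(16+8t)}\Big).
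$$
Let $\Gamma=\mathbb E\rho\rho^\top$ and $\tau=320\,b^2\log N/r$. Apply the inequality with $t=1/2$ to $Z_i=(\Gamma+\tau\mathbf I_d)^{-1/2}\rho_i$. Outside an event of probability $4N^{-2}$, it gives $u^\top\Gamma u\le\frac12(u^\top\Gamma u+\tau)$. This proves part 1.

The median-of-means estimator has error at most $Cw\sqrt{\log(1/\delta)/N}$ with probability $1-\delta$, provided $1\le\log(1/\delta)\le cN$ [15]. Apply it on a $1/N$-net of $B\cap V$ with at most $(1+2RN)^k$ points. A union bound and extension from the nearest net point prove part 2. ∎

We can now prove the main result.

**Theorem 3.8.** *For every $\theta\in(0,1)$ there is an estimator $\widehat\mu\in\mathcal P$, computed from $\mathcal D_{\rm label}$, such that under Assumptions 3.1 and 3.2*
$$
\Big(\mathbb E\,\|T_{\widehat\mu}-T_\mu\|_2^2\Big)^{1/2}\le C\big(n^{-1/2}+\zeta\big)^{1-\theta}.
$$
*The constant $C$ depends only on $\theta$, $R$ and $\lambda_\pm$. The same bound holds for the expected total variation distance between the generated law and the target mixture.*

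*Proof.* Fix an integer $L\ge10$, and set $\chi=1/(L+2)$ and $\kappa=\chi/100$. We use $2L+2$ disjoint batches of size
$$N=\big\lfloor\min\{n/(2L+2),(2\zeta)^{-2}\}\big\rfloor .$$
Thus $\zeta\le\frac12N^{-1/2}$. Since the error never exceeds $2R_1$, we may assume that $N$ exceeds a large constant. Put
$$
q=\lceil N^{\chi/3}\rceil,\qquad r_l=\lceil N^{(l+1)\chi}\rceil\quad(0\le l\le L),\qquad \varepsilon=N^{-\chi/13}.
$$

Define $\bar\Sigma$ by rounding the eigenvalues of $\Sigma$ to a uniform grid of $q$ points in $[\lambda_-,\lambda_+]$. Then $\|\Sigma-\bar\Sigma\|_{\rm op}\le C/q\le\varepsilon$. The subspace *generated* by a set of vectors will mean the smallest $\bar\Sigma$-invariant subspace containing it. Any $r$ vectors generate a subspace of dimension at most $qr$.

Let $\operatorname{clip}_b$ be the projection onto the centered ball of radius $b$. Each batch is analyzed conditionally on the earlier ones. We work on the event that all applications of Lemma 3.7 succeed, which has probability at least $1-CN^{-2}$.

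*Step 1: a pilot estimate.* Let $\rho=\operatorname{clip}_{R_1}(\widetilde T(Y)-Y)$, so that $\|\rho-g_\mu\|_2\le\zeta$. Let $V_0$ be generated by $r_0$ copies of $\rho$ from the first batch, and put $\mu_0=(P_0)_\#\mu$.

Take a unit vector $u\perp V_0$, and let $Q$ project onto the subspace it generates. This subspace lies in $V_0^\perp$ and has dimension at most $q$. Since $Q$ commutes with $\bar\Sigma$, we have $\|Q\dot\Lambda_s-\dot\Lambda_sQ\|_{\rm op}\le C/q$. Lemma 3.7(1) gives
$$
\|\mathcal I_\mu(Qx\,\mu)\|_2\le\|Qg_\mu\|_2+\frac Cq\le C\sqrt{\frac{q\log N}{r_0}}+\zeta+\frac Cq\le CN^{-\chi/3}\log N .
$$
By Lemma 3.5, $[\langle u,x\rangle\mu]\le[Qx\,\mu]\le CN^{-\chi/6}\log N$.

With $\Pi=\mathbf I_d-P_0$, Lemma 3.3(3) now yields
$$
[\mu-\mu_0]^2\le\int\Big(\int\langle\Pi x',x\rangle e^{\langle x,x'\rangle/4}d\mu(x)\Big)d\mu(x')\le CN^{-\chi/6}\log N .
$$
Here the inner integral is bounded by $[\delta_{x'}]\,[\langle\Pi x',x\rangle\mu]$, by Cauchy–Schwarz. Hence $[\mu-\mu_0]=o(\varepsilon)$.

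For $x\in B\cap V_0$, the transport property gives
$$
\mathbb E\,e_x(Y+\rho)=\int e^{\langle x,x'\rangle}d\mu_0(x')+O(\zeta).
$$
Using the second batch and Lemma 3.7(2), we estimate this Laplace transform uniformly within $o(N^{-1/4})$. Choose a probability measure $\nu_0$ on $B\cap V_0$ whose Laplace transform is within $N^{-1/4}$ of the estimate. The measure $\mu_0$ is feasible. Integrating the difference of the two transforms against $\nu_0-\mu_0$ gives $[\nu_0-\mu_0]_1^2\le4N^{-1/4}$. Therefore $[\mu-\nu_0]<\varepsilon$.

*Step 2: measuring the residual.* We construct $\widehat\mu_0=\nu_0,\widehat\mu_1,\dots,\widehat\mu_L$ such that
$$
[\widehat\mu_j-\mu]\le\eta_j:=N^{-(1/2-4\chi)(1-2^{-j})}. \tag{3.10}
$$
Note that $\eta_{j+1}^2=\eta_jN^{-1/2+4\chi}$ and $\eta_j\ge N^{-1/2+4\chi}$.

Assume Eq. (3.10) for some $j$. Set $b=N^\chi\eta_j$, and now let
$$\rho=\operatorname{clip}_b\big(\widetilde T(Y)-T_{\widehat\mu_j}(Y)\big).$$
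Lemmas 3.3 and 3.4 give $\|g_\mu-g_{\widehat\mu_j}\|_p\le CbN^{-\chi/2}$ for every fixed $p$. Taking $p$ large shows that clipping changes $g_\mu-g_{\widehat\mu_j}$ by at most $1/N$ in $L^2$. Since clipping is 1-Lipschitz,
$$
\rho=g_\mu-g_{\widehat\mu_j}+\beta,\qquad \|\beta\|_2\le\zeta+1/N<N^{-1/2}.
$$

Take a fresh batch. For $1\le l\le L$, let $V_l$ be generated by $V_0$ and the first $r_l$ copies of $\rho$. Then $\dim V_l\le2qr_l$. Form the fields in Eq. (3.6), and set $\xi_x^l=\langle\Psi_x^l,\rho\rangle$.

We have $[\delta_x-\delta_{x'}]_a\le C|x-x'|$. Lemmas 3.3 and 3.4 thus show that $\|\xi_x^l\|_2\le Cb$ and that $x\mapsto\mathbb E\xi_x^l$ is $Cb$-Lipschitz.

For $l\ge2$ the variance is much smaller. If $u\perp V_{l-1}$ is a unit vector, Lemma 3.7(1) and $|\rho|\le b$ give
$$
\|\langle u,\rho\rangle\|_{2/(1-\kappa)}\le b^\kappa\|\langle u,\rho\rangle\|_2^{1-\kappa}\le CbN^\kappa r_{l-1}^{-1/2}.
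$$
In Eq. (3.6), the vector $\dot{\bar\Lambda}_s\Pi_lx$ is orthogonal to $V_{l-1}$, and the scalar factor has bounded moments of every order. Hölder's inequality therefore gives
$$
\|\xi_x^l\|_2\le CbN^\kappa r_{l-1}^{-1/2},\qquad 2\le l\le L+1. \tag{3.11}
$$

Take another fresh batch. For $l\le L$, estimate $\mathbb E\xi_x^l$ by Lemma 3.7(2) on $V_l$. This is allowed because $qr_L\log N=o(N)$. Since $r_1\le2N^{2\chi}$ and $r_l/r_{l-1}\le2N^\chi$, each error is at most
$$CbN^\kappa\sqrt{qN^{2\chi}\log N/N}.$$
For $l=L+1$, use the estimate zero. By Eq. (3.11), its error is at most $CbN^{\kappa-1/2+\chi/2}$. Adding the estimates gives a function $\widehat A$ with
$$
\sup_{x\in B}\big|\widehat A(x)-\mathbb E\langle\Psi_x,\rho\rangle\big|<\tau:=bN^{-1/2+2\chi}=\eta_{j+1}^2N^{-\chi}.
$$

*Step 3: the update.* Choose $\nu\in\mathcal P$ and a field $\widetilde\beta\in L^2(\gamma)$ such that
$$
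[\nu-\nu_0]\le\varepsilon,\qquad\|\widetilde\beta\|_2\le N^{-1/2},\qquad\sup_{x\in B}\big|\widehat A(x)-\mathbb E\langle\Psi_x,g_\nu-g_{\widehat\mu_j}+\widetilde\beta\rangle\big|\le\tau .
$$
These constraints involve only known quantities, and the pair $(\mu,\beta)$ is feasible. Set $\widehat\mu_{j+1}=\nu$.

Subtract the last constraints for the two pairs and integrate against $\Delta=\mu-\nu$. With $D=[\Delta]$, Lemma 3.6 gives
$$
cD^{2+2\kappa}\le C(\varepsilon D^2)^{1-\kappa}+4\tau+CN^{-1/2}D^{1-\kappa}.
$$
If $D>\eta_{j+1}$, dividing by $D^{2+2\kappa}$ yields
$$
c\le CN^{2\kappa}\big(\varepsilon^{1-\kappa}+N^{-\chi}+N^{-4\chi}\big).
$$
This is false for large $N$, so Eq. (3.10) holds for $j+1$.

*Step 4: conclusion.* Let $\widehat\mu=\widehat\mu_L$, and return $\delta_0$ if some selection is infeasible. On the good event the true objects satisfy all constraints strictly. The selections can therefore be made from countable dense families, which makes the estimator measurable.

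By Lemmas 3.3 and 3.4, both $\|T_{\widehat\mu}-T_\mu\|_2$ and $\|f_{\widehat\mu}-f_\mu\|_2$ are at most $C\eta_L^{1-\kappa}$ on the good event. The latter norm bounds the total variation distance. The bad event contributes $O(N^{-2})$ to the mean squared error. Finally, the exponent $(1/2-4\chi)(1-2^{-L})(1-\kappa)$ exceeds $(1-\theta)/2$ when $L$ is large. ∎

### 3.4. Optimality of the rate

**Theorem 3.9.** *Let $\Sigma=\sigma\mathbf I_d$, $R>0$ and $\zeta=0$. There is a constant $k_0$ with the following property. If $k=\max\{4n,k_0\}$ and $d\ge4k$, then for every estimator $\widehat T$ there is an empirical measure $\mu\in\mathcal P$ on $J=2k$ points such that*
$$
\mathbb E\,\|\widehat T-T_\mu\|_2^2\ge\frac{R^4}{96k}.
$$

*Proof.* Let $u_1,\dots,u_k$ be a Haar-distributed orthonormal frame, let $P$ project onto its span, and let $\mu$ be uniform on $\{\pm Ru_i\}$. The flow is equivariant under orthogonal maps. Symmetry under signed permutations of the frame gives
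$$\int g_\mu(y)y^\top d\gamma=bP$$
for a deterministic scalar $b$.

The identity $\|T_\mu\|_2^2=d+R^2$ implies $2bk+\|g_\mu\|_2^2=R^2$. By Lemma 3.4,
$$\|g_\mu\|_2^2\le C[x\mu]_a^2=CR^2\sinh(a^2R^2)/k .$$
Hence $bk\ge R^2/4$ for $k\ge k_0$.

Let $P^\circ=\mathbb E[P\mid\mathcal D_{\rm label}]$. Projecting the error onto linear functions of $y$ shows that the Bayes risk is at least
$$b^2\,\mathbb E|P-P^\circ|^2=b^2\big(k-\mathbb E|P^\circ|^2\big).$$

The joint law of $P$ and $\mathcal D_{\rm label}$ is orthogonally invariant. By averaging over the orthogonal group, we may choose an equivariant version of $P^\circ$. Let $\mathcal H$ be the span of all seeds and labels, so that $\dim\mathcal H\le2n$. Then $P^\circ$ commutes with every orthogonal map that fixes $\mathcal H$ pointwise. It therefore preserves $\mathcal H$ and is scalar on $\mathcal H^\perp$.

Since $0\preceq P^\circ\preceq\mathbf I_d$ and $\operatorname{tr}P^\circ=k$,
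$$
|P^\circ|^2\le2n+\frac{k^2}{d-2n}\le\frac{5k}{6}.
$$
The Bayes risk is at least $b^2k/6\ge R^4/(96k)$, which proves the claim. ∎

### 3.5. Exact recovery of the training set

Theorem 3.9 uses more training points than labels. Lemma 3.5 also describes the opposite regime.

**Theorem 3.10.** *Fix $d$, $J$ and any $\Sigma\succ0$. For Lebesgue-almost every $X=(x_1,\dots,x_J)\in(\mathbb R^d)^J$ and almost every choice of seeds, the following statements hold for exact labels.*

1. *If $n\ge J+1$, every $J$-point training set with the same labels is a permutation of $X$.*
2. *If $n\le J-1$, the training sets with the same labels contain a manifold of dimension $(J-n)d$ through $X$.*

*Proof.* Write $g_X$ and $T_X$ for the maps associated with the empirical law $\mu$ of $X$. The map
$$\Phi_{\mathbf y}(X)=(g_X(y_1),\dots,g_X(y_J))\in\mathbb R^{Jd}$$
is real analytic in $(X,\mathbf y)$. We first show that its Jacobian determinant in $X$ is not identically zero.

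Use an eigenbasis of $\Sigma$, and place distinct points $x_j$ on the first axis. Put $F_{ij}=\partial g_{X,i}/\partial x_{j,i}$, a function of the seed. In general,
$$
g_{X,i}=\frac1J\sum_jx_{j,i}\int_0^1(\dot\Lambda_s)_{ii}\,v_\mu^s(\delta_{x_j})\,ds .
$$
For $i\ge2$, all $x_{j,i}$ vanish at our configuration. Thus $\partial g_{X,i}/\partial x_{j,i'}=0$ for $i'\ne i$, and $JF_{ij}$ is the displayed integral. By Lemma 3.5, the functions $F_{i1},\dots,F_{iJ}$ are linearly independent.

For $i=1$, suppose $\sum_jc_jF_{1j}=0$. Moving the points along the first axis with velocities $c_j$ then leaves $T_X$ unchanged to first order. Differentiate the identity
$$\mathbb E\,e_\xi(T_X(Y))=\frac1J\sum_je^{\langle\xi,x_j\rangle}.$$
This is justified because $\partial_XT_X(y)$ grows at most linearly in $y$, locally uniformly in $X$, by Grönwall's inequality. We obtain $\sum_jc_j\xi_1e^{\xi_1x_{j,1}}=0$ for all $\xi_1$, so every $c_j$ vanishes.

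The Jacobian of $\Phi_{\mathbf y}$ is block triangular, with diagonal blocks $(F_{ij}(y_m))_{m,j}$. Linear independence and analyticity make each block invertible for almost every $\mathbf y$. Fix such a $\mathbf y$. Then $\Phi_{\mathbf y}$ is a local diffeomorphism outside a null set, which proves part 2.

By Sard's theorem [13], the critical values of $\Phi_{\mathbf y}$ form a null set. Its preimage is also null, because $\Phi_{\mathbf y}$ is a local diffeomorphism almost everywhere. For almost every $X$, the fiber through $X$ therefore consists of isolated points and is countable.

If $X'$ in this fiber is not a permutation of $X$, the two mixtures differ. The analytic maps $T_{X'}$ and $T_X$ then agree only on a null set. The seed $y_{J+1}$ almost surely avoids the union of these countably many sets, which proves part 1. ∎

### 3.6. Discussion on the error bounds

#### 3.6.1. The value of the seeds

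For $J=1$ we have $T_\mu(y)=y+x_1$. Without the seeds, learning this map is the bounded normal mean problem, whose minimax error is of order $\min\{R,\sqrt{d/n}\}$. Independence of $d$ is therefore a property of labeled data.

The chain of subspaces is what produces the exponent $1/2$ in our proof. With a single subspace of dimension $r$, Step 2 would have to balance $\sqrt{r/n}$ against $r^{-1/2}$, which gives $n^{-1/4}$. Lemma 3.6 lets the small variance of each output block offset the number of parameters tested in it.

#### 3.6.2. The solver error and the scope of the results

The pathwise Euler estimate of [22] gives $\zeta\le Cdh$ for step size $h$. The discretization and supervised learning errors together can thus be made at most $C(n^{-1/2}+dh)^{1-\theta}$.

Our constants grow rapidly with $R$. Theorem 3.8 therefore does not give a dimension-free bound for the network experiment in [22], where the training points have norm $\sqrt d$. Our estimator searches over measures and returns a flow map. A network can be fitted to that map without further labels, but we do not bound its size.

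Theorem 3.10 shows that inflation does not hide a generic training set from someone who holds the exact labels. It makes no claim about the numerical conditioning of the reconstruction.

## 4. Conclusion

Over all dimensions and all bounded training sets, the supervised step of the training-free diffusion model has minimax error $n^{-1/2+o(1)}$. With exact labels, a generic training set is determined by one more label than it has points. Both recovery results follow from an energy inequality showing that integration along the flow preserves the information in posterior expectations. It remains open whether the factor $n^{o(1)}$ can be removed, and whether the optimal exponent can be attained in polynomial time or by least squares over a network class.
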